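# An Approximation Scheme for Planar Bounded-Degree Subset TSP with Constant-Factor Degree Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bounded-Degree Subset Traveling Salesman problem (BDSTSP) we are given a graph with nonnegative edge costs, a set X of terminals, and an even bound b_v for each vertex v. We seek a cheapest closed walk through X that has degree at most b_v at every v. Feasibility is NP-hard, so the bounds must be relaxed. The published algorithms exceed them by an additive constant and have cost ratio 3/2 or more.

We give a polynomial-time approximation scheme for undirected planar graphs. For every fixed ε > 0, it finds a tour of cost at most (1+ε) times the optimum, with degree at most 4b_v + 16 at each vertex v. The violation is multiplicative, but it does not depend on ε. In particular, if a planar graph has a simple cycle through X, we find a closed walk through X that is at most 1+ε times as long as the shortest such cycle and visits no vertex more than 12 times. For the path version in planar graphs we obtain the same cost ratio with degree at most 4b_v + 20.

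## 1 Introduction

A heavy truck has deliveries to make, and each junction in town tolerates only so many passes. Road maps are close to planar, and on a planar map an almost shortest delivery route can be computed efficiently. We ask whether this remains true when the number of passes is limited.

Friggstad and Mousavi [6] modeled such limits by the **Bounded-Degree Subset Traveling Salesman problem** (BDSTSP). An instance consists of an undirected graph G = (V,E), costs c_e ≥ 0, terminals X ⊆ V with |X| ≥ 2, and even integers b_v ≥ 0. A *tour* is a closed walk containing X. It may repeat edges, and it pays for every traversal. The task is to find a cheapest tour Q with d_Q(v) ≤ b_v for all v, that is, with at most b_v/2 visits to v. We write opt for its cost.

An (α,+d)-approximation returns a tour of cost at most α·opt and degrees at most b_v + d. The guarantees in [6] are (5/3,+4), (13/8,+6) and (3/2,+8). Lee, Kwak and An [16] obtained (14/9,+6), and (3/2,+2) when X = V. They also treated the *path version*, in which the walk runs between two distinct terminals s and t whose bounds are odd. For it they obtained (11/5,+6) and (2,+8). All of these algorithms build a tree and then repair its parities. We know of no published ratio below 3/2, even for planar graphs.

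Without degree bounds, planarity changes the picture. General graphs admit a ratio just under 3/2 [10], and no approximation scheme unless P = NP [11]. Planar graphs admit approximation schemes, both for X = V [1, 14] and for arbitrary X [13, 3]. These schemes freely replace parts of the tour by shortest paths, which degree bounds do not allow. For example, take a wheel whose n rim vertices are the terminals, with unit-cost rim edges, zero-cost spokes and all bounds equal to 2. Then opt = n−1. The unconstrained optimum is 0, and every tour of cost 0 visits the center at least n times.

### 1.1 Our Results and Techniques

Our main result is that, in planar graphs, a fixed amount of congestion suffices to get arbitrarily close to the optimum cost.

▶ **Theorem 1.** For every fixed ε > 0 there is a polynomial-time algorithm that, given a feasible BDSTSP instance on a planar graph, returns a tour Q with c(Q) ≤ (1+ε)·opt and d_Q(v) ≤ 4b_v + 16 for all v ∈ V.

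▶ **Theorem 2.** The same holds for feasible planar instances of the path version, with d_Q(v) ≤ 4b_v + 20.

If all bounds equal 2, Theorem 1 gives at most 12 visits per vertex. More generally, the violation is an additive constant when the bounds are constant. For large bounds, our degree guarantee is weaker than those of [6, 16].

▶ **Remark 3.** Both criteria have to be relaxed. Hamiltonicity of planar graphs is NP-complete [7]. With unit costs, X = V and all bounds 2, a tour that respects the bounds is a Hamiltonian cycle, and so is any tour of cost less than |V|+1. Unless P = NP, some violation is therefore necessary, and no amount of violation permits a running time polynomial in 1/ε.

We use the mortar graph of Borradaile, Klein and Mathieu [4], which builds on Klein's subset spanner [13] and was applied to subset TSP in [3]. That framework simplifies the optimum inside each face of a light subgraph, contracts a cheap set of edges, and runs a dynamic program. It can overload a vertex in three ways, and each needs its own remedy.

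1. **Simplification moves the tour onto face boundaries**, and one vertex may lie on arbitrarily many faces. We allow each vertex to receive new traffic from only a few of its faces. Planarity lets us do this so that each face has just two forbidden corners, and we prove a structure theorem that avoids them.
2. **Paths across a face may all meet at one vertex.** Their number grows with 1/ε. We route them by rounding a flow, with no loss in cost and only four extra visits per vertex.
3. **The contracted edges must be bought back**, and they may have large degree. We show that it suffices to buy vertex-disjoint paths.

The first two remedies orient a sparse graph to decide which constraints to enforce and which to ignore. Goemans [9] introduced this idea for bounded-degree spanning trees.

## 2 Preliminaries

Edge sets may be multisets, and costs and degrees count multiplicities. If an edge occurs three or more times, deleting two copies preserves parity and connectivity. So we may assume b_v = O(n), where n = |V|. We delete vertices with b_v = 0, assume that G is simple, and fix an embedding on the sphere. For a path A, we write A[x,y] for its subpath between x and y.

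Let P be a path and O an even subset of its vertices. By taking each edge of P either once or twice, we can make O the set of odd-degree vertices. We call this *padding* P.

We need two rounding results.

▶ **Theorem 4** (Lau and Singh [15]). Let B_v be integers. Consider the LP that minimizes c(x) subject to x ≥ 0, x(δ(v)) ≤ B_v for all v, and x(δ(S)) ≥ 1 for all S that separate two terminals. If it is feasible, one can find in polynomial time a tree containing X, with cost at most twice the LP value and degree at most B_v + 3 at each v.

▶ **Lemma 5** (Király, Lau and Singh [12]). Let items with costs be partitioned into classes. Let A_1, A_2, … be sets of items with integer bounds g_i, where each item lies in at most two of the sets. Suppose x ≥ 0 sums to 1 on each class and x(A_i) ≤ g_i for all i. Then in polynomial time one can choose one item per class, at total cost at most c(x), with at most g_i + 1 items from each A_i.

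Appendix B recalls the short proof of this special case of their theorem. We also use two standard consequences of planarity.

▶ **Lemma 6.** Let H be a simple planar bipartite graph. Let U be a possibly empty subset of one side, such that H stays planar when a new node is joined to all of U. Then in polynomial time each edge of H can be assigned to one of its ends so that every node receives at most two edges, and every node of U at most one.

**Proof.** Let E′ be a nonempty edge set and W its set of ends. Euler's formula, applied after adding the new node, gives |E′| + |W∩U| ≤ 2(|W|+1) − 4. Hence |E′| ≤ 2|W| − |W∩U|. This is Hall's condition for the assignment. ◀

To *draw* walks, replace each vertex by a small round disk and each edge by a narrow ribbon. A walk becomes a curve through the corresponding disks and ribbons.

▶ **Lemma 7.** The edges of a tour can be traversed in an order whose drawing is a simple closed curve.

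**Proof.** Draw the copies of each edge side by side. In each disk, pair up the edge ends by disjoint arcs. This gives disjoint simple closed curves. If there are several, connectivity provides a disk with two consecutive ends on different curves. Pair these two ends with each other, and do the same for their former partners. The pairing is still non-crossing, and the two curves merge. Repeat until one curve remains. ◀

## 3 Routing Across One Face (Warm Up)

We begin with a subproblem that already shows how orientation is used. Let F be a region of a plane graph bounded by a cycle ∂F. A *chord* of F is a walk with at least one edge whose ends lie on ∂F, and whose edges and inner vertices lie in the interior of F.

A *pattern* is a list of pairs, each consisting of two distinct vertices of ∂F, such that no two pairs have four distinct ends that alternate around ∂F. A *realization* joins each pair by a chord, so that in total the chords pass through each interior vertex v at most b_v/2 times.

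▶ **Lemma 8.** There is a polynomial-time algorithm that either rejects a pattern or joins its pairs by chords passing through each interior vertex v at most b_v/2 + 4 times in total. If the pattern has a realization, it is not rejected, and the chords cost no more than any realization.

Uncrossing planar flows is a familiar technique; see for example [8]. The closest result we know is due to Chekuri, Naves, Poremba and Shepherd [5], who round strongly uncrossed flows with edge congestion 2. Here we need an additive bound at vertices together with the cost bound.

**Proof.** Solve the minimum-cost multicommodity flow LP that sends one unit along chords for each pair, with capacity b_v/2 at each interior vertex. Reject if it is infeasible. Otherwise its value λ is at most the cost of any realization.

Decompose the flow into simple paths P with weights f_P. Let ν ≥ 2 be a polynomially bounded integer that is at least the total number of these paths. Take ⌈νf_P⌉ copies of each P, and keep the ν cheapest copies for each pair. The kept paths cost at most νλ, and at most ν(b_v/2 + 1) of them contain a given interior vertex v.

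*Uncrossing.* Let D be the union of F and the disks of its boundary vertices. Draw the paths in D, side by side in ribbons and as straight segments in general position in vertex disks. Place their endpoints on the boundary of D so that no two curves have alternating endpoints, and so that the ν curves of each pair are consecutive at both ends. The definition of a pattern makes this possible.

If two curves cross, they cross at least twice. Exchange their portions between two crossing points. This preserves the endpoints, the total cost and the number of passes through each vertex.

- If a resulting walk repeats a vertex, shorten it to a path and redraw. The total number of edges drops.
- Otherwise, the two crossings have become touchings. Straightening the curves in the disks lowers the number of crossings.

Both quantities are polynomially bounded, so after polynomially many steps the curves are disjoint.

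*Bubbles.* The curves L_1, …, L_ν of one pair now lie in order in a band bounded by L_1 and L_ν. The bands of different pairs are disjoint.

Call a vertex *common* for the pair if it lies on both L_1 and L_ν. Its disk contains a segment across the band, which meets each L_i exactly once. Thus all ν paths visit the common vertices, and in the same order. The segments cut the band into cells. We call the ν subpaths between two consecutive common vertices a *bubble*.

If the two extreme subpaths of a bubble are the same edge, then all its subpaths are that edge. Otherwise the extreme subpaths form a cycle. The closed disk bounded by this cycle contains the whole bubble, and up to the thickening of vertices and edges it is the bubble's cell. The disks of different bubbles therefore have disjoint interiors.

Join each bubble to the inner vertices of its subpaths. The resulting bipartite graph is planar. Indeed, we may place each bubble's node in its disk, and a vertex in the interior of that disk has no other neighbor. Apply Lemma 6 with U = ∅, and say that a bubble *controls* v if the edge between them is assigned to the bubble.

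*Rounding.* Apply Lemma 5 with bubbles as classes, subpaths as items, and x = 1/ν on every item. For an interior vertex v, let w_v be the number of pairs for which v is common. Let A_v consist of the subpaths through v in bubbles that control v. Each item lies in at most two of these sets, and x(A_v) ≤ b_v/2 + 1 − w_v.

We obtain one subpath per bubble, of total cost at most λ, with at most b_v/2 + 2 − w_v subpaths from A_v. At most two bubbles adjacent to v do not control it. Concatenating the chosen subpaths gives chords that pass through v at most

w_v + (b_v/2 + 2 − w_v) + 2 = b_v/2 + 4

times. ◀

## 4 Planar Bounded-Degree Subset TSP

We now prove Theorems 1 and 2. Fix a feasible planar instance and an optimal tour Q*. Set

h = ⌈19/ε⌉,  η = 1/h,  κ = 8h²,  q = (2h+2)(κ+8)².

Half the incidence vector of Q* is feasible for the LP of Theorem 4 with B_v = b_v/2. So we can compute a tree T containing X with d_T(v) ≤ b_v/2 + 3 and c(T) ≤ opt. With the path version in mind, we will use only c(T) ≤ 2·opt. Put τ_v = max{2, d_T(v)}.

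**The mortar graph.** Cut the sphere open along T. This gives a graph G° drawn in a disk. Its boundary cycle has two copies of each edge of T and d_T(v) copies of each vertex v of T.

For a subgraph M° of G° containing the boundary cycle, let M be the corresponding subgraph of G. The faces of M are the inner faces of M°. Boundaries and chords of these faces are always understood in G°.

The next lemma puts the construction of [13, 4] in the form we need. It is proved in Appendix A.

▶ **Lemma 9.** In polynomial time we can find

- a connected subgraph M° of G° that contains the boundary cycle and whose faces are bounded by cycles,
- a set K of its non-boundary edges, and
- for each inner face F, at most κ+4 vertex-disjoint subpaths of ∂F, called *sides*, that cover the vertices of ∂F,

such that the following hold. Here c° is obtained from c by giving the edges of K cost zero.

1. c(K) ≤ η·opt and c(M) ≤ κη·opt.
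2. If a chord P of F has its ends x, y on one side A, then c°(A[x,y]) ≤ (1+η)c(P).
3. Let A and B be vertex-disjoint subpaths of sides of F. For i = 1,2, let P_i be a chord from x_i ∈ A to y_i ∈ B. Suppose the ends appear around F in the order x_1, x_2, y_2, y_1, where x_1 = x_2 and y_1 = y_2 are allowed. Then

   c°(A[x_1,x_2]) + c°(B[y_1,y_2]) ≤ 3(c(P_1) + c(P_2)) + 2γ,

   where γ is the c-cost of the edges of K on these two subpaths.

**Open and blocked corners.** A *corner* is an incidence between a vertex of M° and an inner face. The corners are the edges of a simple planar bipartite graph. Apply Lemma 6 to this graph, taking U to be the vertices of the boundary cycle. Call a corner *open* if it is assigned to its vertex, and *blocked* otherwise.

Each face has at most two blocked corners. Each vertex v of M has at most τ_v open corners, counted over all its copies. An edge of M is *free at v* if it is one of the two boundary edges at an open corner of v. Thus

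at most 2τ_v edges are free at v.  (1)

**Simplifying the optimum.** A *sketch* consists of a multiset R of edges of M, with multiplicities at most two, and a pattern Π_F of at most q pairs for every face F. Its *graph* has vertex set V(M), the edges R, and one further edge for each pair.

The *load* of v is its degree in this graph, not counting the edges of R that are free at v.

▶ **Lemma 10.** There is a sketch, with a realization of each of its patterns, such that

1. its graph has even degrees and has all terminals in one component;
2. every vertex v of M has load at most b_v;
3. R and the realizations together cost at most (1+17η)·opt.

**Proof.** Draw Q* as in Lemma 7, and cut it at every visit to V(M). This yields edges of M, which form the initial R, and chords drawn as disjoint curves. Regarding each chord as a pair, properties 1 and 2 hold. We will delete chords and add edges that are free at both ends. Hence no load grows, and the surviving chords respect the bounds at interior vertices.

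Fix a face F. Split its sides into *pieces* by making the vertex of each blocked corner a piece on its own. There are at most κ+8 pieces, and every edge of a piece is free at both ends.

*Chords within one piece.* Replace every chord with both ends on one piece by the subpath between those ends, which may be trivial. This preserves property 1. By Lemma 9(2), after doing so in all faces, c°(R) plus the cost of the remaining chords is at most (1+η)·opt.

*Chords between two pieces.* The chords joining two given pieces A and B form a *bundle*. Since they are disjoint curves, they have an order P_1, …, P_m in which they meet both A and B. Suppose m > 2h+2, and call P_{h+1}, …, P_{m−h} the *middle* chords. Let A′ and B′ be the minimal subpaths of A and B containing the ends of the middle chords.

Delete an even number of middle chords so that one or two of them remain. Then pad A′ and B′ to restore all parities. The two ends of a deleted chord are still connected, through A′, a remaining middle chord, and B′. So property 1 is preserved. Each bundle now has at most 2h+2 chords, so F has at most q, and their ends form a pattern.

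To bound the cost, let P_i be the cheapest of the first h chords and P_j the cheapest of the last h. Together they cost at most η·c(bundle). The subpaths of A and B between their ends contain A′ and B′. By Lemma 9(3), the padding has c°-cost at most

6η·c(bundle) + 4γ,

where γ is the cost of the edges of K on those two subpaths.

The chords leaving a fixed piece are disjoint curves, and each other piece is an arc of ∂F. So the chords of one bundle are consecutive along the piece. Hence the subpaths belonging to different bundles of F share no edge. Every edge of K lies on two faces, so the values γ sum to at most 2c(K) over all faces. All padding together thus has c°-cost at most 6η·opt + 8c(K).

Finally, reduce the multiplicities in R to at most two. Then c(R) ≤ c°(R) + 2c(K). The total cost is at most (1+7η)·opt + 10c(K) ≤ (1+17η)·opt. ◀

**Cutting along disjoint paths.** To search for a sketch we need bounded treewidth. We use Baker's shifting technique [2] in the contraction form due to Klein [14]. As in [17], the layers are defined by vertex–face distance.

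We now work in M. Fix a terminal r and give it level 0. For t = 1, 2, …, give level t to every unlabeled face incident to a vertex of level t−1, and then to every unlabeled vertex on these faces. The vertices on a face of level t have level t−1 or t. The faces at a vertex of level t have level t or t+1.

For t ≥ 1, let Z_t be the subgraph formed by the edges that separate a face of level t from a face of level t+1. All its vertices have level t.

▶ **Lemma 11.** Every block C of Z_t is a cycle. Call the open side of C that does not contain r its *pocket*. The pockets are disjoint, and a face of M lies in one of them exactly when its level exceeds t. Moreover, we can choose a vertex p_C on each block so that the paths P_C = C − p_C are vertex-disjoint.

**Proof.** The faces of level at most t and the vertices of level below t form a connected set that avoids Z_t. This set lies in one face Φ of Z_t. Within Φ, we can move between any two faces of M by crossing edges outside Z_t. Such a move never leads from a level at most t to a level above t. So Φ contains exactly the faces of level at most t.

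It follows that every edge of Z_t has Φ on exactly one side. In particular, Z_t has no bridges. Each block is then 2-connected and has all its edges on one face, so it is a cycle. Its pocket contains no edge of Z_t, since every such edge borders Φ. The pockets are therefore precisely the faces of Z_t other than Φ.

Root the block–cutvertex tree of each component at a block. Choose p_C arbitrarily on the root block, and let it be the parent cutvertex on every other block. Each vertex then lies on at most one path P_C. ◀

Choose ρ ∈ {1,…,κ} to minimize the total cost of the graphs Z_t with t ≡ ρ (mod κ). Call their blocks *rings*. The paths P_C of all rings are vertex-disjoint, and Lemma 9(1) gives

Σ_C c(P_C) ≤ c(M)/κ ≤ η·opt.  (2)

We build an auxiliary graph Γ from M as follows.

- For each ring C and each v on P_C, split v into two *ports*. The *inner port* receives the edges and corners inside the pocket of C. The *main port* receives all others. Any other vertex of M is its own main port.
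- For each ring C, add a node z_C. Join it by zero-cost *links* to both ports of every vertex of P_C.
- For each face of M, add a node adjacent to the ports that hold its corners.

▶ **Lemma 12.** Γ has a tree decomposition of width O(κ), computable in polynomial time.

**Proof.** Add the edge between z_C and the main port of p_C for every ring C. The *children* of a ring of level t are the rings of level t+κ in its pocket.

For a ring C of level t, let Γ_C consist of the following:

- the nodes of the faces in its pocket that have level at most t+κ, and the ports adjacent to them;
- the node z_C, and the nodes z_{C′} of its children C′;
- the edges among these nodes.

Define Γ_0 likewise from the faces of level at most ρ, with the rings of level ρ as its children.

These graphs cover Γ. In particular, an edge of M belongs to the graph containing an incident face of smaller or equal level. They are arranged in a tree, and Γ_C together with its descendants meets the remaining graphs only in z_C and the main port of p_C. These two nodes are adjacent, and both belong to the parent graph. Thus Γ is obtained by gluing along edges, and it suffices to treat each graph separately.

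The graph Γ_C has one port for each vertex on its faces, and it is planar. To see this, place each face node in its face, z_C outside the pocket of C, and each z_{C′} in the pocket of C′.

Next we bound its radius. A face of level t+1 in the pocket has a vertex of level t. That vertex also lies on a face of level t, so it lies on C, and its port in Γ_C is adjacent to z_C. A face of level t+i with 1 < i ≤ κ shares an unsplit vertex with a face of level t+i−1 in the same pocket. Hence every node of Γ_C is within distance 2κ+2 of z_C. The same argument applies to Γ_0 with center r.

A planar graph of radius d has a tree decomposition of width at most 3d+1, which is built from a breadth-first search tree [18]. ◀

**The dynamic program.** Run Lemma 8 on every pattern of at most q pairs in every face. The *price* of a pattern that is not rejected is the cost of the chords returned for it.

A *split sketch* gives each edge of M and each link a multiplicity in {0,1,2}, and gives each face a priced pattern. It defines a graph on the ports and the nodes z_C, in which each pair joins the ports of its two corners. We require that

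(i) all degrees are even;

(ii) the main ports of all terminals lie in one component;

(iii) each port of v has degree at most b_v, not counting links or edges of M that are free at v.

Its cost is the cost of the chosen edges of M plus the prices of the patterns.

▶ **Lemma 13.** A cheapest split sketch can be found in polynomial time for fixed ε. It costs at most (1+17η)·opt.

**Proof.** Take the sketch of Lemma 10. By Lemma 8, none of its patterns is rejected, and each price is at most the cost of the realization. Give each link multiplicity one or two so that its port has even degree. The two ports of a vertex need the same multiplicity, so z_C has even degree too. This is a split sketch of the claimed cost.

For the algorithm, use the decomposition of Lemma 12, with r added to every bag and each edge of Γ processed once. Treat each pair of a pattern as a vertex of degree two that is in a bag whenever its face node is. A state at a bag records

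- the pattern of each face node in the bag;
- the parity so far at each port and each z_C in the bag, and the count in (iii) so far at each such port;
- the partition of the bag's ports, nodes z_C and pairs into components of the partial solution;
- which of these components contain the main port of a terminal.

We check (i) and (iii) when a node leaves the bag. We discard a state if a component containing a terminal would lose its last representative. Since r never leaves, this enforces (ii).

Partial solutions with equal states have the same completions, so we keep only a cheapest one for each state. For fixed ε there are n^{O(κq)} states per bag. ◀

The complete procedure is given in Algorithm 1.

---

**Algorithm 1** Approximation scheme for planar BDSTSP.

**Input:** A planar instance (G, X, c, b) and ε > 0.
**Output:** A tour Q.

(a) Compute T by Theorem 4 and M by Lemma 9. Label the corners open or blocked.

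(b) Choose the rings and their paths P_C, and build Γ.

(c) Price all patterns by Lemma 8, and find a cheapest split sketch.

(d) Delete the links, merge the ports of each vertex, and replace each pattern by its chords.

(e) Pad every path P_C so that all degrees are even.

(f) Return an Euler tour of the component containing X.

---

**Analysis.** It remains to check that step (e) is possible and to add up the costs and degrees.

**Proof of Theorem 1.** After step (d), only vertices on the paths P_C can have odd degree. By (i), the sum of the degrees along P_C has the parity of the former degree of z_C, which is even. So step (e) is possible. The padded path connects everything that z_C connected. By (ii), all terminals are in one component, and step (f) returns a tour Q.

By Lemma 13 and (2),

c(Q) ≤ (1+17η)·opt + 2η·opt ≤ (1+ε)·opt.

A vertex outside M is interior to exactly one face. By Lemma 8, its degree is at most b_v + 8.

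Now let v be a vertex of M. It has at most two ports, so the edges counted in (iii) contribute at most 2b_v. By (1), the free edges contribute at most 4τ_v. The paths P_C are vertex-disjoint, so step (e) contributes at most 4. Therefore

d_Q(v) ≤ 2b_v + 4τ_v + 4.  (3)

Since τ_v ≤ b_v/2 + 3, this is at most 4b_v + 16. ◀

**Proof of Theorem 2.** Let Q* be an optimal s–t walk. Three changes are needed.

First, let P be a simple s–t path in Q*, and let x be half the sum of the incidence vectors of Q* and P. Both cross every cut separating s from t, and Q* crosses every other terminal-separating cut at least twice. So x is feasible in Theorem 4 with B_v = ⌊b_v/2⌋ + 1, and c(x) ≤ opt. We obtain c(T) ≤ 2·opt and τ_v ≤ b_v/2 + 4.

Second, in Lemma 7 we leave one edge end unpaired at s and one at t. If a merging step involves an unpaired end, we pair it with the consecutive end on the other curve, whose former partner becomes unpaired. The result is a simple curve from s to t. The proof of Lemma 10 preserves all parities, so it gives a sketch whose odd vertices are s and t.

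Third, in (i) we require odd degree exactly at the main ports of s and t. In Lemma 13 we choose the links to give each port its required parity, and z_C is again even. After step (d), each P_C has an even number of vertices of the wrong parity, which padding corrects. We return an Euler trail from s to t.

The cost analysis is unchanged, and (3) now gives d_Q(v) ≤ 4b_v + 20. ◀

## 5 Conclusion

In planar graphs, tours and paths can be approximated within any ratio 1+ε while each degree bound is exceeded by at most an absolute constant factor. We have not tried to optimize the constants.

We do not know whether a planar approximation scheme can have constant additive violation for arbitrary bounds, let alone the violation +2 asked about in [6]. Our method loses a multiple of b_v in two places. One is that T may have degree about b_v/2, and we may open a corner at each copy of v. The other is that each of the two ports of a vertex receives its whole budget. It would also be interesting to extend the scheme to minor-free graphs and to bounded-degree Steiner trees.

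## A Proof of Lemma 9

The strips and columns below come from [13, 4]. We start with the boundary cycle of G°, which costs 2c(T). Each path we add has distinct ends in the current graph and is otherwise new. So every face remains bounded by a cycle.

**Strips.** Initially the only inner face is *active*. A subpath S of the active boundary is *bad* if some chord of the active face between the ends of S costs less than c(S)/(1+η).

While a bad subpath exists, take an inclusion-minimal one S. Add a cheapest chord N between its ends, chosen to be a simple path. The face bounded by S and N is a *strip*, and the other new face becomes active. Each step adds an edge, so the process terminates.

Each step shortens the active boundary by c(S) − c(N) > ηc(N). Summing over the strips gives

Σ c(N) ≤ 2c(T)/η ≤ 4·opt/η,  Σ c(S) ≤ 2c(T) + Σ c(N) ≤ 8·opt/η.  (4)

Every strip has the following two properties.

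**(S)** No proper subpath of S was bad when the strip was created.

**(N)** A chord of the strip between y, y′ ∈ N costs at least c(N[y,y′]).

Property (N) holds because otherwise substituting that chord into N would give a cheaper choice.

**Columns.** Fix a strip, and direct both S and N from one common end s_0 to the other end s_∞. For an inner vertex x of S, let ℓ(x) be the least cost of a chord of the strip from x to a vertex of N. Put ℓ(x) = ∞ if there is no such chord.

Given s_i, mark as s_{i+1} the first later inner vertex x of S with c(S[s_i,x]) > ℓ(x), if one exists. Then Σ_{i≥1} ℓ(s_i) ≤ c(S). Divide the inner vertices of S into *intervals*, starting a new interval at each marked vertex. If x precedes x′ in one interval, then x′ was not marked, so

c(S[x,x′]) ≤ ℓ(x′).  (5)

Choose a residue class of the indices i ≥ 1 modulo κ for which Σ ℓ(s_i) ≤ c(S)/κ. For each chosen s_i, add a cheapest chord to N, called a *column*. We take all columns from one shortest-path forest rooted at the vertices of N, so columns that meet continue together.

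Let K be the set of column edges of all strips. By (4), c(K) ≤ 8·opt/(ηκ) = η·opt. Also c(M) ≤ (2 + 4/η + η)·opt ≤ κη·opt. This proves property 1.

**Sides.** The last active face has a single side, namely its boundary with one edge removed. For a face inside a strip, the boundary vertices consist of

- consecutive inner vertices of S, meeting at most κ+1 intervals;
- the vertices of a subpath of N;
- the vertices of at most two paths of column edges lying in the interior of the strip.

Any of these parts may be empty. The sides are the parts of the intervals, the subpath of N, and the interior paths, which we call *column sides*. There are at most κ+4 of them.

Property 2 holds in the last active face because no bad subpath remains. For sides in S it follows from (S), and for sides in N from (N). Column sides have c°-cost zero.

**Property 3.** Put σ = c(P_1) + c(P_2). Up to exchanging A and B, there are three cases.

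*Case 1: A and B lie in one side, or both lie in S.* By the order of the ends, one chord P_i has both A[x_1,x_2] and B[y_1,y_2] between its ends. Property 2 or (S) bounds their total c°-cost by (1+η)c(P_i) ≤ 2σ.

*Case 2: A lies in a column side.* If B does too, both c°-costs vanish. Otherwise P_1, A[x_1,x_2] and P_2 together form a chord of the strip from y_1 to y_2, of cost σ + γ. By (S) or (N), we have c(B[y_1,y_2]) ≤ 2(σ + γ).

*Case 3: A lies in an interval of S, and B lies in N.* Number the chords so that x_2 does not precede x_1 and y_2 does not precede y_1. By (5), c(S[x_1,x_2]) ≤ σ. If y_1 = y_2 we are done.

Otherwise y_1 ≠ s_∞ and y_2 ≠ s_0. Then N[s_0,y_1] together with P_1 is a chord from s_0 to x_1 of the face that was active when the strip was created. Likewise, P_2 together with N[y_2,s_∞] is a chord of that face from x_2 to s_∞. Using that S was bad, and then applying (S) to both chords, we get

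(1+η)c(N) < c(S) ≤ (1+η)(c(N) − c(N[y_1,y_2]) + σ) + c(S[x_1,x_2]).

Hence c(N[y_1,y_2]) ≤ 2σ, and the two subpaths cost at most 3σ in total. ◀

## B Proof of Lemma 5

We use iterative relaxation as in [12]. Repeatedly compute a cheapest extreme point x of the remaining constraints, and apply the following rules.

- Delete any item of value 0.
- Select any item of value 1, remove its class, and lower the bounds of its sets by one.
- Drop any set A_i that has at most g_i + 1 remaining items, where g_i is its current bound.

These rules maintain the claimed guarantees on cost and violation. It remains to show that one of them applies as long as a class is left.

Suppose none does, so that all values lie strictly between 0 and 1. Extend the class equations by tight set constraints to a linearly independent system that determines x. This system has as many rows as there are items.

Let each item e give x_e tokens to its class and (1−x_e)/2 tokens to each set of the system that contains it. Every item gives at most one token. Every class receives one token, and every set of the system receives (|A_i| − g_i)/2 ≥ 1 tokens. So every item gives exactly one token, which means that it lies in two sets of the system. The set rows then sum to twice the sum of the class rows, contradicting their independence. ◀
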